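\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\vx}{{\bf x}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Dimension of Continuous Attractors\\ in Neural Networks Wired on a Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the largest dimension of a continuous attractor in a network whose excitatory neurons are wired on planar sheets without crossings. A sheet is a graph that becomes 3-connected and stays planar when one vertex is added. The network is finite, has symmetric couplings and smooth response functions of positive slope, and contains $k$ reciprocally connected inhibitory neurons. Suppose that the inhibitory activity is constant along the attractor, and that in some state every sheet has a neuron at the peak of its tuning curve. Then the dimension is at most $2k$, however many excitatory neurons are used. This value is attained by $k$ separate two-dimensional modules. The upper bound also holds for arbitrarily placed neurons coupled by the Bessel kernel $K_0$. Without a wiring constraint, one inhibitory neuron supports every dimension. The proof rests on a new spectral inequality: on a sheet, the $j$th eigenvalue of any discrete Schr\"odinger operator has multiplicity at most $2j-1$.
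\end{abstract}

\section{Introduction}

A continuous attractor neural network (CANN) stores a continuous stimulus as a point on a manifold of stationary states \cite{Amari}. Such networks serve as models for orientation tuning \cite{BenYishai}, eye position \cite{Seung} and spatial location \cite{Samsonovich}, and the activity of grid cells has been found to lie on a two-dimensional torus \cite{Gardner}. The dimension of the manifold is the number of features that the network can hold and track at once.

Most models have dimension one or two. In their study of two-dimensional tracking, Fung, Wong and Wu \cite{FWW} offered an anatomical reason. The cortex is a sheet, and the connections needed for a higher-dimensional attractor would interfere when laid out on it. They suggested that the brain combines low-dimensional CANNs instead. The argument is heuristic. It does not exclude a large, irregular sheet whose neurons are tuned to store further variables, for instance in the width or the ellipticity of the bump. We ask whether the wiring alone rules this out, and we read interference as the crossing of wires.

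Earlier studies relate the dimension of an attractor to the number of neurons \cite{Solovyeva}, to storage capacity \cite{Battista}, or to the number of interacting regions \cite{Clark}. Our route is through the multiplicity of eigenvalues. On the sphere, the work of Cheng, Besson and Nadirashvili \cite{Cheng,Besson,Nadirashvili} bounds the multiplicity of the $j$th eigenvalue of a Schr\"odinger operator by $2j-1$. Chen, Long and Zhang \cite{CLZ} recently obtained a sharp bound for plane domains. The classical proofs use unique continuation, which fails on graphs. For 3-connected planar graphs, the case $j=2$ is known from the theory of Colin de Verdi\`ere's invariant \cite{CdV,Holst,LS}. For general $j$, the best published bound we know is that of Lin, Lippner, Mangoubi and Yau \cite{LLMY}. It is quadratic in $j$ and assumes a volume growth condition.

In this study we prove the bound $2j-1$ for all 3-connected planar graphs, together with a refinement for eigenvectors that vanish at a vertex. For the symmetric networks of Section 2, with untuned inhibition and peaked tuning curves, it limits the attractor to two dimensions per inhibitory neuron. Explicit networks show that the limit is reached by combining two-dimensional CANNs. Within this class, both parts of the suggestion in \cite{FWW} therefore hold: global inhibition permits only two dimensions, and no design stores more dimensions than the modular one. The Gaussian coupling used in \cite{FWW} is not in this class.

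\section{The Model}

We consider $N$ excitatory neurons with synaptic inputs $U_i$ and responses $r_i=f_i(U_i)$, and $k$ inhibitory neurons with inputs $H_a$. The dynamics is
\begin{align}
\tau_i\frac{dU_i}{dt}&=-U_i+\sum_jJ_{ij}r_j-\sum_{a=1}^kB_{ia}h_a(H_a)+I_i,\label{eq:U}\\
\sigma_a\frac{dH_a}{dt}&=-H_a+\sum_jB_{ja}r_j.\label{eq:H}
\end{align}
The time constants are positive, the inputs $I_i$ are constant, and $J$ is symmetric. The functions $f_i$ and $h_a$ are $C^1$, with $f_i'>0$, and may differ from neuron to neuron. The matrix $B$ and the self-couplings $J_{ii}$ are arbitrary. Global inhibition corresponds to $k=1$.

A \emph{sheet} is a graph that can be made into a 3-connected planar graph by adding one vertex and some edges at that vertex. Every 3-connected planar graph is a sheet, and so is a rectangular patch of the square lattice. We call $J$ \emph{planar} if the excitatory neurons divide into \emph{modules}, with $J_{ij}=0$ between modules, and each module is of one of two kinds.
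\begin{itemize}
\item[(S)] For $i\ne j$, $J_{ij}>0$ on the edges of a sheet and $J_{ij}=0$ otherwise.
\item[(D)] The neurons sit at distinct points $\vx_i\in\R^2$, and $J_{ij}=J_0K_0(|\vx_i-\vx_j|/\ell)$ for $i\neq j$, where $J_0,\ell>0$.
\end{itemize}
Here $K_0$ is the modified Bessel function. Kind (D) describes excitation that diffuses through the plane. It couples all pairs, and the kernel is a standard ingredient of planar neural fields \cite{Owen}.

By an \emph{attractor} of dimension $d$ we mean a $d$-dimensional $C^1$ submanifold $\cX$, without boundary, consisting of stationary states whose linearizations have no eigenvalue with positive real part. The \emph{tuning curve} of neuron $i$ is the function $r_i$ on $\cX$. The inhibition is \emph{untuned} if every $H_a$ is constant on $\cX$, as global inhibition is for a translating bump. The attractor is \emph{peaked} if, at some state of $\cX$, every module contains a neuron whose tuning curve has zero differential. With one module, every compact attractor is peaked.

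\begin{theorem}\label{th:main}
Let $J$ be planar, and let $\cX$ be a peaked attractor of Eqs.~\eqref{eq:U} and \eqref{eq:H} with untuned inhibition. Then
\[
d\le 2k .
\]
If the inhibition is allowed to be tuned, then $d\le3k$. If $J$ differs from a planar matrix in $p$ symmetric pairs of off-diagonal entries, both bounds hold with $p$ added.
\end{theorem}

For the divisive normalization used in \cite{FWW},
\begin{equation}\label{eq:div}
\tau\frac{dU_i}{dt}=-U_i+\frac{\sum_jJ_{ij}U_j^2}{1+\kappa\sum_jU_j^2},\qquad\kappa>0,
\end{equation}
no assumption on the tuning of the inhibition is needed.

\begin{theorem}\label{th:div}
If $J$ is planar with one module and $J_{ii}\ge0$, then every compact attractor of Eq.~\eqref{eq:div} has dimension at most two.
\end{theorem}

The next theorem shows that the bound $2k$ is exact, and that it comes from the wiring.

\begin{theorem}\label{th:sharp}
Eqs.~\eqref{eq:U} and \eqref{eq:H} admit the following compact, peaked attractors with untuned inhibition. In each, all modes transverse to the attractor decay exponentially.
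\begin{itemize}
\item[(a)] Any closed connected orientable surface, with $k=1$ and one sheet of six neurons.
\item[(b)] Any product of $k$ such surfaces, with $k$ sheets and $k$ inhibitory neurons.
\item[(c)] A sphere of any dimension $d\ge1$, with $k=1$ and $2d+2$ excitatory neurons, if $J$ is only required to be symmetric and nonnegative.
\end{itemize}
\end{theorem}

\section{Solution to the Wiring Problem}

\subsection{From Stability to Neutral Modes}

Write $n_-(M)$ for the number of negative eigenvalues of a symmetric matrix $M$. The upper bounds follow from one inequality, which is proved in Sections 3.2 and 3.3.

\begin{theorem}\label{th:spec}
Let $M$ be symmetric, with arbitrary diagonal and with $M_{ij}=-J_{ij}$ for $i\neq j$, where $J$ is one module of kind (S) or (D). For every neuron $v$,
\begin{equation}\label{eq:spec}
\dim\{y\in\ker M:\ y_v=0\}\le2n_-(M).
\end{equation}
\end{theorem}

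In particular $\dim\ker M\le 2n_-(M)+1$. Shifting the diagonal shows that the $j$th smallest eigenvalue of $M$ has multiplicity at most $2j-1$. Some connectivity is necessary in (S): for a star with $n$ leaves, minus the adjacency matrix has one negative eigenvalue and nullity $n-1$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Linearize at the state given by the peak condition, and put
\[
y_i=f_i'\,\delta U_i,\qquad M=\diag(1/f_i')-J .
\]
A number $\lambda>0$ is an eigenvalue of the linearization exactly when the symmetric matrix
\[
\Lambda(\lambda)=\lambda\diag(\tau_i/f_i')+M+B\diag\Big(\frac{h_a'}{1+\lambda\sigma_a}\Big)B^T
\]
is singular. This matrix is positive definite for large $\lambda$ and is never singular for $\lambda>0$. Hence $\Lambda(0)$ is positive semidefinite. So $M$ is positive semidefinite on $\ker B^T$, and $n_-(M)\le k$.

A tangent vector of $\cX$ satisfies $\delta H=B^Ty$ and $My=-B\diag(h_a')\,\delta H$, so it is determined by $y$. The tangent vectors with $\delta H=0$ form a space of dimension $d$ if the inhibition is untuned, and of dimension at least $d-k$ in general. They lie in $\ker M$ and vanish at a fixed neuron of each module. Summing Eq.~\eqref{eq:spec} over the modules bounds the dimension of this space by $2n_-(M)\le2k$.

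An exceptional pair of entries $(u,v)$ can be restored to its planar value by adding $c(y_u\pm y_v)^2$, with $c>0$, to the quadratic form of $M$. This does not increase $n_-$, and it keeps every kernel vector with $y_u\pm y_v=0$. Each exceptional pair therefore costs at most one dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:div}]
Let $d\ge1$. The stationary state $U=0$ is isolated, and all other stationary states are strictly positive because $J$ is irreducible. On $\cX$ put
\[
\beta=1+\kappa|U|^2,\qquad w=U/\beta,\qquad F=J\diag(2w_i).
\]
Then $w_i=\sum_jJ_{ij}w_j^2$, so $Fw=2w$. The linearization, multiplied by $\tau$, is $F-1-2\kappa wU^T$. It has eigenvalue $2/\beta-1$ on $w$ and agrees with $F-1$ modulo $w$. Stability thus gives $\beta\ge2$ and shows that $F$ has exactly one eigenvalue above $1$. Equivalently, $M=\diag(1/(2w_i))-J$ has $n_-(M)=1$.

For a tangent vector $\delta U$ we have $F\delta w=\delta w$, so the vector $y_i=2w_i\delta w_i$ lies in $\ker M$. The map $\delta U\mapsto y$ is injective. Indeed, $\delta w=0$ gives $\delta U=w\,\delta\beta$, and hence $\delta\beta=2(1-1/\beta)\delta\beta$. If $\beta>2$, this forces $\delta\beta=0$. If $\beta=2$, then $\beta$ is at its minimum on $\cX$, and again $\delta\beta=0$. Now fix a neuron $v$ and apply Eq.~\eqref{eq:spec} at a state that maximizes $w_v$.
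\end{proof}

\subsection{Counting Modes on a Sheet}

Let $G$ be any graph drawn in the plane without crossings, with vertex set $V$. Let $M$ be symmetric, negative on the edges and zero at the other off-diagonal positions. The difficulty is that kernel vectors can vanish on large parts of $G$. We therefore split $G$ into pieces and record how the kernel of each piece acts on its neighbors.

For $W\subset V$, let $\mathcal K_W$ be the kernel of the principal submatrix $M[W]$, with its vectors extended by zero. Let $n_0(W)=\dim\mathcal K_W$ and $n_-(W)=n_-(M[W])$. Define the \emph{excess}
\[
e(W)=n_0(W)-2n_-(W),\qquad e(\emptyset)=0 .
\]
It is additive over the connected components of $W$. For $W\subset Z$, the \emph{leak} $\nu(W,Z)$ is the rank of the map $y\mapsto(My)|_{Z\setminus W}$ on $\mathcal K_W$. The kernel of this map is $\mathcal K_W\cap\mathcal K_Z$. The first lemma is standard linear algebra.

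\begin{lemma}\label{l:in}
Let $W\subset Z\subset Z'$.
\begin{itemize}
\item[(a)] $\nu(W,Z)\le\nu(W,Z')\le\nu(W,Z)+\nu(Z,Z')$.
\item[(b)] $e(Z)\le e(W)+|Z\setminus W|-4\nu(W,Z)$.
\item[(c)] Suppose $Z\setminus W=\{v\}$ and $\nu(W,Z)=0$. Then $e(Z)=e(W)+1$ if and only if some vector of $\mathcal K_Z$ is nonzero at $v$. This happens for one value of $M_{vv}$.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality in (a) is clear. For the second, restrict the map to $\mathcal K_W\cap\mathcal K_Z$, which has codimension $\nu(W,Z)$ in $\mathcal K_W$.

For (b), write $\nu=\nu(W,Z)$. Split off the nonsingular part of $M[W]$ by a Schur complement. What remains of $M[Z]$ has the form
$\left(\begin{smallmatrix}0&E^T\\E&*\end{smallmatrix}\right)$
on $\mathcal K_W\oplus\R^{Z\setminus W}$, with $\rank E=\nu$. This is congruent to the direct sum of a zero block of order $n_0(W)-\nu$, of $\nu$ blocks $\diag(1,-1)$, and of a block $T$ of order $|Z\setminus W|-\nu$. Therefore
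\[
e(Z)=e(W)-3\nu+\dim\ker T-2n_-(T),
\]
which gives (b). In (c), $T$ is the number $M_{vv}$ minus a constant, and both conditions say that $T=0$.
\end{proof}

Call a nonempty set $Z$ \emph{critical} if
\begin{equation}\label{eq:crit}
e(W)-2\nu(W,Z)<e(Z)\qquad\text{for all }W\subsetneq Z .
\end{equation}
This depends only on $M[Z]$. Taking $W=\emptyset$ shows that $e(Z)\ge1$.

\begin{lemma}\label{l:crit}
\begin{itemize}
\item[(a)] Every $Z$ has a subset $W$, possibly empty, whose components are all critical and which satisfies $e(Z)\le e(W)-2\nu(W,Z)$.
\item[(b)] If $Z$ is critical, then $\nu(Z\setminus Y,Z)=0$ for all $Y\subset Z$ with $|Y|\le2$. Moreover, every vertex of $Z$ is in the support of some vector of $\mathcal K_Z$.
\item[(c)] Let $D$ be critical, $v\notin D$, $Z=D\cup\{v\}$ and $\nu(D,Z)=0$. After a suitable change of $M_{vv}$, the set $Z$ is critical and $e(Z)=e(D)+1$.
\end{itemize}
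\end{lemma}

\begin{proof}
(a) The inequality holds for $W=Z$. Choose a minimal $W$ that satisfies it. If a component $D$ is not critical, replace it by a subset $D'\subsetneq D$ with $e(D)\le e(D')-2\nu(D',D)$. The resulting set $W'$ has $\nu(W',W)=\nu(D',D)$. By Lemma \ref{l:in}(a) it still satisfies the inequality, a contradiction.

(b) Put $W=Z\setminus Y$. If $\nu(W,Z)\ge1$, Lemma \ref{l:in}(b) gives $e(Z)\le e(W)-2\nu(W,Z)$, contrary to Eq.~\eqref{eq:crit}. For $Y=\{v\}$, Eq.~\eqref{eq:crit} now reads $e(Z)>e(W)$. Lemma \ref{l:in}(b) and (c) then give the second statement.

(c) Choose $M_{vv}$ by Lemma \ref{l:in}(c), so that $e(Z)=e(D)+1$. For $W\subset D$,
\[
e(W)-2\nu(W,Z)\le e(W)-2\nu(W,D)\le e(D)<e(Z).
\]
Every other proper subset of $Z$ is $W'=W\cup\{v\}$ with $W\subsetneq D$. Lemma \ref{l:in} gives $e(W')\le e(W)+1-4\nu(W,W')$ and $\nu(W,D)\le\nu(W,W')+\nu(W',Z)$. Hence
\[
e(W')-2\nu(W',Z)\le e(W)-2\nu(W,D)+1<e(Z).\qedhere
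\]
\end{proof}

The next lemma says that many pieces in the plane cannot all leak into a small space. A greedy rank count with a similar purpose appears in \cite{LLMY}.

\begin{lemma}\label{l:rank}
Let $\Gamma$ be a simple plane bipartite graph with classes $P$ (rows) and $Q$ (columns), in which every column has degree at least three. Let $A$ be a $P\times Q$ matrix that is nonzero exactly on the edges. Suppose that all rows outside $X\subset P$ lie on the outer face, and let $P'$ be $P$ with at most one row removed. Then
\[
|Q|\le\rank A_X+\rank A_{P'},
\]
where the subscripts select rows.
\end{lemma}

\begin{proof}
We use induction on $|Q|$, the case $Q=\emptyset$ being trivial.

Suppose that a column $q$ on the outer face has a neighbor in $X$. Delete $q$. Its neighbors now lie on the outer face, so we may remove them from $X$. The column $q$ was nonzero on the old $X$ and zero on the new one. Hence $\rank A_X$ falls by at least one, and induction applies.

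Otherwise all neighbors of outer columns lie on the outer face. The subgraph $\Gamma'$ formed by the outer columns and their edges can then be drawn in a disc, with its rows on the boundary circle. Number these rows around the circle, starting with the row missing from $P'$ if it is among them. Choose a column $q$ of $\Gamma'$ whose neighbors span the shortest interval of numbers. Let $p$ be a neighbor of $q$ that is neither its first nor its last, so that $p\in P'$.

Any other column of $\Gamma'$ adjacent to $p$ would have all its neighbors in the closed interval between two consecutive neighbors of $q$. It would span a shorter interval, so there is no such column. It follows that $p$ has degree one in $\Gamma$ as well, since an outer row of higher degree is adjacent to two outer columns. Deleting $q$ thus lowers $\rank A_{P'}$ by one, and induction applies again.
\end{proof}

The main step follows. It uses kernel vectors of minimal support, an idea of van der Holst \cite{Holst}.

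\begin{lemma}\label{l:main}
In a planar graph, every connected critical set $D$ has $e(D)=1$. Moreover, there is $y_D\in\mathcal K_D$ such that $(My_D)_v\ne0$ for every $v\notin D$ adjacent to $D$.
\end{lemma}

\begin{proof}
The second statement follows from the first for sets of size $|D|+1$. Indeed, if $(My)_v=0$ for all $y\in\mathcal K_D$, Lemma \ref{l:crit}(c) produces a connected critical set of that size with excess at least two. So each neighbor of $D$ excludes only a proper subspace of $\mathcal K_D$, and a generic vector serves as $y_D$.

We prove the first statement by induction on the size, for all planar graphs and matrices at once. We may assume that the set is $V$ itself and that $|V|\ge2$. Both statements are then available for connected critical sets of size at most $|V|-2$. We must show that $e(V)\le1$.

\emph{Step 1: a separation.} For a nonzero $x\in\ker M$ with support $S$, let $G_x$ be the subgraph formed by the edges with an end in $S$, and let $O_x$ be its open unbounded face. Divide $V$ into three sets:
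\begin{itemize}
\item $L$, the vertices in $O_x$;
\item $C$, the vertices on the boundary of $O_x$ that are not in $S$;
\item $R$, the remaining vertices, which include $S$.
\end{itemize}
An edge with an end in $R$ does not meet $O_x$. In particular, no edge joins $L$ to $R$.

Among the nonzero kernel vectors whose support is minimal under inclusion, choose $x$ with $|R|$ smallest. We claim that $\mathcal K_R\cap\ker M=\R x$. If not, take $u\in S$ on the boundary of $O_x$. Some nonzero kernel vector $x'$ is supported in $R\setminus\{u\}$, and we may take its support to be minimal. Then $O_x\subset O_{x'}$. The vertices of $L\cup C\cup\{u\}$ lie in the closure of $O_{x'}$ and outside the support of $x'$. So $x'$ has a smaller set $R$, a contradiction. Thus
\begin{equation}\label{eq:n0R}
n_0(R)=1+\nu(R,V).
\end{equation}

\emph{Step 2: the size of $C$.} Let $s$ be the number of nodal domains of $x$, that is, of components of $\{x>0\}$ and of $\{x<0\}$. Let $y_u=t_ux_u$, where $t$ is constant on each domain. Since $Mx=0$, we have the identity \cite{DR}
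\[
y^TMy=-\frac12\sum_{u,v}M_{uv}x_ux_v(t_u-t_v)^2 .
\]
The right side is at most zero, because adjacent domains have opposite signs. These vectors $y$ form an $s$-dimensional space supported in $R$, so $s\le n_-(R)+n_0(R)$.

Every $c\in C$ has a neighbor in $S$. As $x_c=(Mx)_c=0$, it has neighbors of both signs. Contract each domain in $G_x$, add a vertex in $O_x$ joined to all of $C$, and keep one copy of each edge at $C$. This gives a simple bipartite planar graph with $|C|+s+1$ vertices and at least $3|C|$ edges. If $C\neq\emptyset$, Euler's formula gives $3|C|\le2(|C|+s+1)-4$. In every case, $|C|\le2s-2$. With Eq.~\eqref{eq:n0R},
\[
e(R)+|C|\le3n_0(R)-2=1+3\nu(R,V).
\]
The leak $\nu(L\cup R,V)$ is at least as large as both $\nu(L,V)$ and $\nu(R,V)$. Lemma \ref{l:in}(b), with $W=L\cup R$, now gives
\begin{equation}\label{eq:peel}
e(V)\le1+e(L)-\nu(L,V).
\end{equation}

\emph{Step 3: the position of $C$.} The graph $G_x$ is connected, and so is $G_x-c$ for each $c\in C$. Otherwise, restrict $x$ to one component. Every component meets $S$, so we obtain a nonzero vector $y$ of smaller support, and $My$ vanishes except possibly at $c$. Lemma \ref{l:crit}(b) gives $My=0$, contradicting the minimality of $S$.

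The boundary walk of $O_x$ therefore visits each vertex of $C$ exactly once. No edge of $G$ enters $O_x$ from a vertex of $S$. By following the walk closely within $O_x$, we obtain a simple closed curve that meets $G$ exactly in $C$ and separates $R$ from $L$. Hence $C$ lies on one face of the graph formed by $L$, $C$ and the edges with an end in $L$.

\emph{Step 4: the excess of $L$.} Apply Lemma \ref{l:crit}(a) to $L$, obtaining $W\subset L$, and let $Q$ be the set of components of $W$. If $L\ne\emptyset$, then $R$ and $C$ are both nonempty. So the induction hypothesis applies to each $D\in Q$: it has $e(D)=1$ and a vector $y_D$. Each $D$ has a nonempty set $Y$ of neighbors. Since $y_D\in\mathcal K_{V\setminus Y}$ and $My_D\ne0$, Lemma \ref{l:crit}(b) forces $|Y|\ge3$.

Contract each $D$ to a column. Take the rows to be $X=L\setminus W$ together with $C$, and put $A_{pD}=(My_D)_p$. By Step 3 we can redraw this bipartite graph with $C$ on the outer face. Lemmas \ref{l:rank} and \ref{l:in}(a) give
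\[
|Q|\le\nu(W,L)+\nu(W,V)\le2\nu(W,L)+\nu(L,V).
\]
Hence $e(L)\le|Q|-2\nu(W,L)\le\nu(L,V)$, and Eq.~\eqref{eq:peel} gives $e(V)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spec} for kind (S)]
Let $G$ be a sheet, and let $G^+$ be a 3-connected planar graph obtained by adding a vertex $p_0$. Then $G$ is connected. Apply Lemma \ref{l:crit}(a) to $V$, obtaining $W$ with component set $Q$.

If $W=V$, then $\dim\ker M=2n_-(M)+1$ by Lemma \ref{l:main}. By Lemma \ref{l:crit}(b), the condition $y_v=0$ removes one dimension, and Eq.~\eqref{eq:spec} follows.

If $W\ne V$, then $e(V)\le|Q|-2\nu(W,V)$, and it is enough to show that $|Q|\le2\nu(W,V)$. This is trivial for $|Q|=0$. For $|Q|=1$, the vector $y_D$ gives $\nu(W,V)\ge1$. For $|Q|\ge2$, each component has at least three neighbors in $G^+$, because its neighbors separate it from the other components. Contract the components to columns, take the rows $V\setminus W$ and $p_0$, and draw $p_0$ on the outer face. Put $A_{pD}=(My_D)_p$ for $p\neq p_0$, and put the entry $1$ on the edges at $p_0$. Lemma \ref{l:rank}, with $X=P'=V\setminus W$, gives $|Q|\le2\nu(W,V)$.
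\end{proof}

\subsection{Counting Modes for Diffusive Coupling}

For kind (D), a kernel vector generates a field in the plane. We adapt the classical argument of \cite{Cheng,Nadirashvili} to its point sources.

\begin{proof}[Proof of Theorem \ref{th:spec} for kind (D)]
Scale so that $J_0=\ell=1$. For $z\in\R^N$ put $\Phi_z(\vx)=\sum_jz_jK_0(|\vx-\vx_j|)$, so that $(1-\Delta)\Phi_z=2\pi\sum_jz_j\delta_{\vx_j}$. Let $y\neq0$ be in $\ker M$, and let $\psi=\Phi_y$. Near $\vx_i$, the function $\psi-y_iK_0(|\vx-\vx_i|)$ is smooth, with value $M_{ii}y_i$ at $\vx_i$. Call $\vx_i$ a pole if $y_i\ne0$, and count it as part of the nodal domain of $\psi$ that surrounds it. By the maximum principle, every nodal domain contains a pole. Let the domains be $\Omega_1,\dots,\Omega_s$.

We first show that $s\le n_-(M)+1$. Given $t\in\R^s$, set $z_i=t_\alpha y_i$ for poles $\vx_i\in\Omega_\alpha$ and $z_i=0$ otherwise. Put
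\[
w=\Phi_z-\sum_\alpha t_\alpha\psi 1_{\Omega_\alpha}.
\]
The singularities cancel. So $w$ is Lipschitz, decays exponentially with its gradient, and solves $(1-\Delta)w=0$ in every $\Omega_\alpha$. At each pole, $w(\vx_i)=-(Mz)_i$.

Write $\langle f,g\rangle=\int(\nabla f\cdot\nabla g+fg)$. The function $|\psi|1_{\Omega_\alpha}$ is the $W^{1,1}$ limit of the functions $(|\psi|-\epsilon)_+1_{\Omega_\alpha}$, which have compact support in $\Omega_\alpha$. Hence $\langle\psi1_{\Omega_\alpha},w\rangle=0$, and
\[
\langle w,w\rangle=\langle\Phi_z,w\rangle=2\pi\sum_iz_iw(\vx_i)=-2\pi z^TMz .
\]
If $w=0$, analytic continuation shows that all $t_\alpha$ are equal. Thus $M$ is negative definite on a space of dimension $s-1$, as claimed.

If $y_v=0$, then $\psi$ is smooth near $\vx_v$ and vanishes there. In polar coordinates about $\vx_v$, it has an expansion in modified Bessel functions,
\[
\psi=\sum_{m\ge1}I_m(\rho)(a_m\cos m\theta+b_m\sin m\theta).
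\]
If Eq.~\eqref{eq:spec} failed, we could choose such a $y\neq0$ with $a_m=b_m=0$ for all $m\le n_-(M)$. The leading term then has an order $m>n_-(M)$, and $\psi$ alternates in sign on $2m$ short rays from $\vx_v$.

Group these rays by nodal domain. By the Jordan curve theorem we obtain a noncrossing partition, in which neighboring rays are in different blocks. Any such partition of $l\ge2$ points on a circle has at least $l/2+1$ blocks. This is clear for $l\le3$. For larger $l$, some block is an interval, hence a single point. Delete it, identify its two neighbors if they share a block, and use induction. We conclude that $s\ge m+1\ge n_-(M)+2$, a contradiction.
\end{proof}

\section{Explicit Networks}

This section proves Theorem \ref{th:sharp}. The coupling is a discrete form of the cosine coupling of \cite{BenYishai}. Exact ring attractors with few neurons were found by Noorman {\it et al} \cite{Noorman}.

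\subsection{Stationary States and Their Stability}

Take $n\geq2$ pairs of neurons $(l,\pm)$. Let $J$ equal $2$ on the diagonal, $0$ between the two neurons of a pair, and $1$ elsewhere. For $n=3$ the wiring is the octahedron, which is a sheet. Give both neurons of pair $l$ the response
\[
f_l(U)=U/2+q_l(U),
\]
where $q_l$ is smooth and even, with $|q_l'|<1/2$. Use one inhibitory neuron, with $B_{i1}=1$, $h(H)=2H$ and $\sigma=1/n$, and put $\tau_i=1$ and $I_i=0$. (Adding a constant to the responses and adjusting $I_i$ makes the rates positive on any bounded region.)

Write $U_{l\pm}=m_l\pm u_l$ and $\Sigma=\sum_ir_i$. Eqs.~\eqref{eq:U} and \eqref{eq:H} become
\[
\dot m_l=-m_l+\Sigma-2H,\qquad
\dot u_l=q_l(m_l+u_l)-q_l(m_l-u_l),\qquad
\dot H=n(\Sigma-H).
\]
When $m=0$ we have $\Sigma=2\sum_lq_l(u_l)$. Hence every point of
\begin{equation}\label{eq:X}
\cX=\Big\{m=0,\ H=0,\ \sum_lq_l(u_l)=0\Big\}
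\end{equation}
is stationary, and the inhibition is untuned. Suppose that $0$ is a regular value of $\sum_lq_l$. Then $\cX$ has dimension $n-1$, and on it $\gamma=4\sum_lq_l'(u_l)^2$ satisfies $0<\gamma<n$.

In the linearization, the differences of the $\delta m_l$ give $n-1$ eigenvalues equal to $-1$, and the tangent vectors of $\cX$ give $n-1$ zero eigenvalues. To find the remaining three, put $\delta m_l=\mu$ for all $l$, $\eta=2\sum_lq_l'\delta u_l$ and $\xi=\delta H$. Then
\[
\dot\mu=(n-1)\mu+\eta-2\xi,\qquad\dot\eta=\gamma\mu,\qquad\dot\xi=n(n\mu+\eta-\xi).
\]
The characteristic polynomial is
\[
\lambda^3+\lambda^2+(n^2+n-\gamma)\lambda+n\gamma .
\]
By the Routh--Hurwitz criterion, its roots all have negative real part exactly when $0<\gamma<n$. All transverse modes therefore decay exponentially.

\subsection{Shapes of the Attractor}

Take $q_l(u)=\epsilon(u^2-1/n)$ for $|u|\le2$, with $\epsilon>0$ small, and continue it increasingly in $|u|$ with small slope. Then Eq.~\eqref{eq:X} is the unit sphere in $\R^n$. This proves (c).

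For (a), let $n=3$ and fix a genus $g\ge0$. Choose a smooth even function $\phi$ with bounded derivative that is positive exactly on one bounded interval, has $0$ and $1$ as regular values, and exceeds $1$ on exactly $g+1$ intervals. Put
\[
q_1=-\epsilon\phi(u),\qquad q_2=\epsilon(u^2-1)^2,\qquad q_3=\epsilon u^2 .
\]
For large $|u|$, where $q_2$ and $q_3$ exceed $\epsilon\max\phi$, continue them increasingly in $|u|$ with small slope. For small $\epsilon$ we have $|q_l'|<1/2$, and $\cX$ is the compact regular surface
\[
u_3^2=\phi(u_1)-(u_2^2-1)^2 .
\]
It is the double of the plane region $(u_2^2-1)^2\le\phi(u_1)$. This region consists of two strips joined by $g+1$ bridges, so it is a disc with $g$ holes. Hence $\cX$ is the closed orientable surface of genus $g$. The case $g=1$ is the torus.

For (b), take $k$ uncoupled networks from (a). The product of their attractors has dimension $2k$. It is peaked, because a neuron can be brought to its maximum in each factor independently. This completes the proof of Theorem \ref{th:sharp}.\hfill$\square$

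\medskip
The same networks show the role of two hypotheses. With $n=3$ and all $q_l=0$, the set \eqref{eq:X} is a three-dimensional attractor on the octahedron, with linear tuning curves. Its nonzero eigenvalues are $-1$ and the roots of $\lambda^2+\lambda+12$. So the peak condition cannot be dropped. With $n=4$, label the neurons modulo $8$ so that partners differ by $4$. The connections then join labels that differ by $\pm1$, $\pm2$ or $\pm3$, which is a triangular lattice with periodic boundary conditions. This network stores a three-dimensional sphere. So the plane cannot be replaced by a torus.

\section{Conclusion and Discussion}

We have shown that, in symmetric networks with planar excitation, untuned inhibition and peaked tuning curves, the largest attractor dimension is twice the number of inhibitory neurons. Adding excitatory neurons or tuning their response functions does not raise it. With untuned global inhibition, reaching dimension $d$ requires at least $d-2$ exceptional connections. A set of independent two-dimensional CANNs attains the limit.

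The proof uses the form of the inhibitory circuit only to obtain $n_-(M)\le k$. The number $n_-(M)$ counts the modes that become unstable when the inhibition is clamped. Thus, for any inhibitory circuit whose output is constant along the attractor, a peaked $d$-dimensional attractor with planar excitation requires at least $d/2$ such modes at the peak state.

The results concern exact manifolds of stationary states, and we make no claim about manifolds with a slow drift. They also leave out asymmetric couplings and the Gaussian coupling of \cite{FWW}. Within the planar class, three questions remain. We do not know whether a single sheet can attain $2k$ when $k\ge2$; the continuum result of \cite{CLZ} suggests that it cannot, which would make the modular design strictly better. We do not know whether tuned inhibition can attain $3k$. Finally, Theorems \ref{th:main} and \ref{th:sharp} leave open whether a sheet with untuned global inhibition can store a closed nonorientable surface.

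\end{document}
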